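# Real-Time Identification for Inverse Gaussian Channels: The Exact Memory–Rate Tradeoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the deterministic identification capacity of the inverse Gaussian (IG) timing channel under a peak time constraint when the receiver is a clocked, randomized finite-state machine that processes the $n$ tagged molecules as they arrive. For receivers with $n^{s+o(1)}$ states, $s>0$, and codebooks of size $2^{(n\log n)R}$, the capacity is $\min\{\frac12,\frac{1+2s}{3}\}$ if every molecule arrives. It is $\min\{\frac12,\frac{1+s}{3}\}$ if molecules are lost independently with any fixed probability in $(0,1)$. Both converses are strong. Conservation of molecules is therefore worth exactly a doubling of the number of memory bits, and $n^{1/4+o(1)}$ states are necessary and sufficient for rate $\frac12$ on the lossless channel. The achievability proof makes one register serve as two counters at once. The converse reduces every receiver to programs that read a sequence of fair coins twice.

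## I. Introduction

A receiver for message transmission has to reconstruct the message. A receiver for identification, in the sense of Ahlswede and Dueck [1], has to decide only whether one particular message was sent. With a deterministic encoder and a continuous input alphabet, this weaker task typically admits $2^{\Theta(n\log n)}$ messages in $n$ channel uses [2], [3]. It suits molecular communication (MC), where a cell or nanodevice waits for one trigger and ignores all others.

The IG channel describes MC by release times in a fluid with drift [4]. Salariseddigh and Deppe [5] initiated its study for identification and placed its capacity between $\frac14$ and $\frac32$. They pointed to the decoder as one source of this gap. For unrestricted decoders the situation is now clear. Building on the galaxy codes of [6], Colomer, Deppe, Boche and Winter obtained capacity $\frac12$ for Gaussian and Bernoulli channels [7], [8]; see also [9]. The reduction in [8] gives rate $\frac12$ for the IG channel, and a short Fisher information estimate gives the matching converse.

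These results do not account for the receiver's memory. In the model of [5], every molecule carries a tag, the molecules are in flight together, and they arrive in random order. The receiver uses the tags to assemble the vector of all $n$ arrival times. A small device cannot store this vector and must react to each arrival when it happens. We ask how many messages such a device can identify with $W$ states.

Testing with finite memory goes back to Hellman and Cover [10]. The closest earlier work concerns the *coin problem*, in which a machine must detect the bias of $n$ independent coins [11]. Braverman, Garg and Zamir [12] showed that the number of states needed in one pass changes from logarithmic to polynomial at bias $n^{-1/3}$. Braverman et al. [13] proved multi-pass lower bounds for majority, which corresponds to bias $n^{-1/2}$, and noted that their method does not reach larger biases.

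A stream of molecules differs from a stream of independent samples because each tag appears exactly once. The tags that arrive late determine those that arrived early. We show that a receiver can exploit this, and we determine by exactly how much. With $W=n^{s+o(1)}$ states and $s>0$:

- The capacity of the lossless channel is $\min\{\frac12,\frac{1+2s}3\}$.
- Any fixed loss probability in $(0,1)$ changes it to $\min\{\frac12,\frac{1+s}3\}$.
- A receiver that reads the arrival times once, sorted by tag, cannot exceed $\frac{1+s}{3}$, even without loss.

For $0<s<\frac12$, out-of-order arrival is thus a strict advantage. Throughout, $W$ counts working memory only. The clock and the transition tables are free, and transitions may be random.

Several ingredients are borrowed. Our codebook is an integer version of the layered codes of [6]–[8], and Lemma 2 is a version of the stack-free amplifier of [12]. Computing in memory that is already occupied is the idea behind catalytic computation [14]. Simulating several passes by guessing intermediate states is standard (see, e.g., [13]), and potentials on pairs of states appear in [15]. The new steps are the shared register of Section III-B, the weighted two-copy inequality behind Lemma 4, and the reduction from arrival order to two passes in Lemma 5.

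### A. Notations

We write $[\![n]\!]=\{1,\dots,n\}$. Vectors are bold, $\log$ has base 2, and $\ln$ has base $e$. A *sign* is a random variable with values in $\{\pm1\}$, and it is *fair* if its mean is zero. The positive constants $c,C$ may change from line to line. They depend only on the channel and, in the achievability proof, on two fixed parameters $\sigma,\gamma$.

### B. Organization

Section II defines the channel and the receivers. Section III states the capacity theorem and proves it from five lemmas, whose proofs are in the appendices. Section IV discusses consequences and open questions.

## II. Problem Setup, Model, and Preliminaries

### A. Channel Model

Molecule $t\in[\![n]\!]$ carries the tag $t$ and is released at time $x_t\in[0,T_{\max}]$. It arrives at time $Y_t=x_t+Z_t$, where the delays are independent with density

$$f(z)=\sqrt{\frac{\lambda}{2\pi z^3}}\exp\Big(-\frac{\lambda(z-\mu)^2}{2\mu^2z}\Big),\qquad z>0 .$$

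Independently of everything else, each molecule is lost with probability $\eta\in[0,1)$ and then causes no event. The parameters $\mu,\lambda,T_{\max}>0$ and $\eta$ are fixed. We denote the channel by $\mathfrak I_\eta$, so that $\mathfrak I_0$ is the channel of [5].

The score of the delay is

$$\rho(z)=-\frac{f'(z)}{f(z)}=\frac{3}{2z}+\frac{\lambda}{2\mu^2}-\frac{\lambda}{2z^2}.$$

Hence $f'<0$ on $[\mu,\infty)$. Moreover $\mathbb E\rho(Z_t)=0$, and

$$f(z)\,(1+|\rho(z)|)^3\le Ce^{-cz},\qquad z>0. \tag{1}$$

### B. Observation Model

**Definition 1 (Real-Time Receiver).** A real-time receiver with $W$ states consists of:

- an initial distribution on $[\![W]\!]$ and a set of accepting states;
- a stochastic $W\times W$ matrix $\mathsf M_t(y)$ for each tag $t$ and time $y$, measurable in $y$;
- finitely many deterministic clock instants, each with its own stochastic matrix.

The matrix $\mathsf M_t(y)$ is applied when molecule $t$ arrives at time $y$. Arrivals and clock instants are processed chronologically, and the state after the last of them determines the decision.

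For comparison, a *sorted receiver* for $\mathfrak I_0$ applies $\mathsf M_1(Y_1),\dots,\mathsf M_n(Y_n)$ in this order.

### C. Identification Coding

**Definition 2 (Identification Code).** An $(n,M_n,W,e_1,e_2)$-code assigns to each message $j\in[\![M_n]\!]$ a codeword $\mathbf c_j\in[0,T_{\max}]^n$ and a real-time receiver with at most $W$ states. Receiver $j$ must reject with probability at most $e_1$ when $\mathbf c_j$ is sent (type I error). It must accept with probability at most $e_2$ when any $\mathbf c_i$ with $i\ne j$ is sent (type II error).

**Definition 3 (Identification Capacity).** The rate of a code is $R_n=\log M_n/(n\log n)$. Given a sequence $(W_n)$, a rate $R$ is achievable if for all $e_1,e_2>0$ there are $(n,M_n,W_n,e_1,e_2)$-codes with $\liminf R_n\ge R$. The capacity $\mathbb C_{\rm I}(\mathfrak I_\eta;W_n)$ is the supremum of the achievable rates.

## III. Real-Time Identification Capacity of the IG Channel

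### A. Main Results

Set $r=2$ if $\eta=0$, and $r=1$ if $0<\eta<1$.

**Theorem 1.** *If $\log W_n/\log n\to s\in(0,\infty)$, then*

$$\mathbb C_{\rm I}(\mathfrak I_\eta;W_n)=\min\Big\{\frac12,\ \frac{1+rs}{3}\Big\}.$$

*Proof.* The lower bound is Proposition 1. The upper bound follows from Proposition 2 by taking logarithms and dividing by $n\log n$. ∎

**Proposition 1 (Achievability).** *Under the assumptions of Theorem 1, every rate below $\min\{\frac12,\frac{1+rs}3\}$ is achieved by codes whose error probabilities tend to zero.*

**Proposition 2 (Converse).** *Let $\Gamma=\min\{\sqrt n,\ (nW^r\ln^2(eW))^{1/3}\}$. Every $(n,M_n,W,e_1,e_2)$-code with $e_1+e_2<1$ satisfies*

$$M_n\le\Big(1+\frac{C\,\Gamma}{1-e_1-e_2}\Big)^n .$$

*For sorted receivers on $\mathfrak I_0$, the same bound holds with $r=1$.*

The propositions are proved in Subsections III-B and III-C.

### B. Achievability (Lower Bound)

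The receiver uses two counters modulo $m$ with a small amplifier between them. The first counter adds up weights of arriving molecules and is read through its increments only. The second adds up the outputs of the amplifier. Without loss, the final value of the first counter is known in advance, so a single register can hold the sum of both.

Fix $\sigma\in(0,\frac14]$ with $\sigma<rs/2$. Then fix $\gamma\in(0,\frac1{144}]$ with $8\gamma<\sigma$ and $2\sigma/r+19\gamma<s$. Put

$$q=\lfloor n^\gamma\rfloor,\qquad B=\lceil\ln n\rceil,\qquad K=\Big\lfloor\frac{1+2\sigma}{3\gamma}\Big\rfloor-21 .$$

We take $n$ sufficiently large. All estimates are uniform in the messages.

**Codebook Construction.** Let $\tau_0=T_{\max}+\mu$ and $u(x)=(1-\eta)f(\tau_0-x)$. The map $u$ is a bi-Lipschitz bijection from $[0,T_{\max}]$ onto an interval $[u_0,u_0+\kappa]$. We specify a codeword by its coordinatewise image $\mathbf u$.

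Greedy selection gives a set $\mathcal D\subseteq\{0,\dots,q-1\}^n$ with minimum Hamming distance at least $n/q$ and $|\mathcal D|\ge 2^{-n}q^{n-n/q}$. Classify the tuples $(\mathbf d_1,\dots,\mathbf d_K)\in\mathcal D^K$ by their Gram matrices, and keep a largest class. Each retained tuple defines the codeword

$$\mathbf u=u_0\mathbf 1+\kappa\sum_{l=1}^K(4q)^{-l}\mathbf d_l\in[u_0,u_0+\kappa]^n .$$

Its *weight vector* is $\mathbf g=\sum_l\xi_l\mathbf d_l$, where $\boldsymbol\xi$ is uniform on $[\![B]\!]^K$. The weights $g_t$ are integers in $[0,q^2]$.

**Lemma 1 (Separation by a Random Weight Vector).** *Let $\mathbf u,\mathbf u'$ come from distinct retained tuples, and let $\mathbf g$ be the weight vector of $\mathbf u$. There is a $\Delta\in[\kappa q(4q)^{-K},\kappa]$ such that, with probability at least $1-1/B$,*

$$\|\mathbf u'-\mathbf u\|_\infty\le\Delta\qquad\text{and}\qquad|\langle\mathbf g,\mathbf u'-\mathbf u\rangle|\ge n\Delta q^{-3}. \tag{2}$$

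*Proof.* See Appendix A. ∎

**Rate Analysis.** There are at most $(nq^2)^{K^2}$ Gram matrices, so $M_n\ge|\mathcal D|^K(nq^2)^{-K^2}$. Therefore

$$\liminf_{n\to\infty} R_n\ge K\gamma\ge\frac{1+2\sigma}{3}-22\gamma. \tag{3}$$

**Encoding.** To send message $i$, the transmitter releases molecule $t$ at time $c_{i,t}$.

**Decoding.** We need the following amplifier.

**Lemma 2 (Bias Amplifier).** *For each $L\ge1$ there is a clocked randomized machine with $O(Lq)$ states that reads $(2q^3)^L$ independent signs once and outputs a sign, with these properties. If all inputs are fair, so is the output. If all input means are at least $\beta>0$, the output mean is at least $32^{-L}\min\{1,q^L\beta\}$. The symmetric statement holds for means at most $-\beta$.*

*Proof.* See Appendix B. ∎

Receiver $j$ draws and stores $\boldsymbol\xi$, which determines the weight vector $\mathbf g$ of $\mathbf c_j$. For each integer $m\in[q^8,n^{1/4}]$ we define a test $\mathcal T_m$. Put

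$$\theta=\frac{2\pi}m,\qquad \ell=\frac{m^2}{nq^{12}},\qquad N=\Big\lfloor\frac{nq^6}{m^2}\Big\rfloor .$$

Slot $k\in[\![N]\!]$ is the interval $(\tau_0+(k-1)\ell,\ \tau_0+k\ell]$. The slots have total length at most $q^{-6}$. Let $S_k$ be the total weight of the molecules that arrive in slot $k$. Let $\psi_k$ be the argument of $\mathbb Ee^{\mathrm i\theta S_k}$ when $\mathbf c_j$ is sent.

Let $L$ be the least integer with $N/(2q^3)^L\le m^2/q^2$, and let $J=\lfloor N/(2q^3)^L\rfloor$. Since $N\ge nq^6/(2m^2)>m^2/q^2$, we have

$$1\le L\le C,\qquad \frac{m^2}{4q^5}\le J\le\frac{m^2}{q^2},\qquad q^L\ge c\,(n/m^4)^{1/3}. \tag{4}$$

To guard against wrap-around modulo $m$, fix a list of $B^4$ *gains* in $[0,1]$ such that, for every integer $D$ with $m\le|D|\le n$,

$$\text{at most a fraction }9/B\text{ of the gains }\zeta\text{ satisfy }\operatorname{dist}(\zeta D,m\mathbb Z)\le 2m/B. \tag{5}$$

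Such a list exists by a sampling argument as in [16]. A uniformly distributed $\zeta$ satisfies the inequality with probability at most $8/B$. By Hoeffding's inequality and a union bound, an independent uniform list violates (5) with probability at most $2ne^{-2B^2}<1$.

The test $\mathcal T_m$ draws and stores a gain $\zeta$ from the list. For $\eta=0$ it runs the following steps concurrently.

1. *Counting.* A register $Q\in\mathbb Z_m$ starts at $0$. Whenever molecule $t$ arrives, inside or outside the slots, $g_t$ is added to $Q$.
2. *Reading.* At the start of slot $k$, the test stores a uniform $\omega\in\{0,\pi/2\}$ and a sign $V'$ with mean $\cos(\theta Q+\omega)$. At the end of the slot it draws a sign $V''$ with mean $\sin(\theta Q+\omega-\psi_k)$, using the current $Q$. It forms $V_k=V'V''$.
3. *Amplifying.* The signs $V_k$ are fed in consecutive blocks to the machine of Lemma 2. This produces outputs $O_1,\dots,O_J$.
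4. *Depositing.* Each output is added to the same register $Q$ with probability $\zeta$, independently. This happens after the end reading of one slot and before the start reading of the next. Let $D'$ be the integer sum of the deposited outputs.
5. *Deciding.* Every molecule arrives exactly once, so finally $Q\equiv\sum_tg_t+D'\pmod m$. The final state thus determines $D'$ modulo $m$. The test accepts if $\operatorname{dist}(D',m\mathbb Z)\le m/B$.

For $\eta>0$ the only change is that the deposits go to a second register modulo $m$. In both cases $\mathcal T_m$ has $O(m^{2/r}qB^4)$ states.

Receiver $j$ runs $\mathcal T_{m_0}$ and $\mathcal T_{m_1}$ in parallel, with $m_0=q^8$ and $m_1=\lfloor n^\sigma\rfloor$. It accepts if both tests accept. Its number of states is

$$O\big(B^{K+8}q^2(m_0m_1)^{2/r}\big)\le n^{2\sigma/r}q^{19}\le W_n .$$

The next lemma shows that the deposits do not disturb the readings, and that different slots are nearly independent.

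**Lemma 3 (Law of the Readings).** *Fix $\mathbf g$ and $m$, and let $\mathbf c_i$ be sent.*

*(a) The vector $(V_1,\dots,V_N)$ is independent of $\zeta$ and of the randomness used in steps 3 and 4. Its law is within $o(1)$ in total variation of the product of its marginals.*

*(b) If $i=j$, every $V_k$ is fair.*

*(c) If the images $\mathbf u,\mathbf u'$ of $\mathbf c_j,\mathbf c_i$ satisfy (2) and $m\Delta\le q^9$, then the means $\mathbb EV_k$ are all at least $m\Delta q^{-15}$ or all at most $-m\Delta q^{-15}$.*

*Proof.* See Appendix C. ∎

By part (a), we may analyze each test as if the $V_k$ were independent, at a cost of $o(1)$ in probability. The outputs $O_1,\dots,O_J$ are then independent as well.

**Type I Error.** If $\mathbf c_j$ is sent, the outputs are fair. Hence $D'$ has mean zero and variance at most $J\le m^2/q^2$. By Chebyshev's inequality, each test rejects with probability at most $B^2/q^2+o(1)=o(1)$.

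**Type II Error.** Let $\mathbf c_i$ with $i\ne j$ be sent. By Lemma 1 we may assume (2). We claim that one of the moduli $m\in\{m_0,m_1\}$ satisfies

$$q^{21}(nm^2)^{-1/3}\le\Delta\le q^9/m. \tag{6}$$

For $m_0$, this range contains $[q^{21}n^{-1/3},\kappa]$. For $m_1$, its upper end is at least $q^9n^{-1/4}\ge q^{21}n^{-1/3}$, because $\gamma\le\frac1{144}$. Its lower end is at most $\kappa q(4q)^{-K}$, because $(K+21)\gamma\le(1+2\sigma)/3$. This proves the claim.

Consider $\mathcal T_m$ for such an $m$. By (4) and (6),

$$q^L\cdot m\Delta q^{-15}\ \ge\ c\,(nm^2)^{1/3}\Delta q^{-15}/m\ \ge\ cq^6/m .$$

Since $q^6/m\le1$, Lemmas 2 and 3(c) show that the output means have a common sign and absolute value at least $cq^6/m$. By (4), their sum $D=O_1+\dots+O_J$ satisfies

$$|\mathbb ED|\ge cqm\ge2m,\qquad\operatorname{Var}D\le m^2/q^2 .$$

Given $\zeta$ and the outputs, $D'$ has mean $\zeta D$ and variance at most $m^2/q^2$. So with probability $1-o(1)$ we have $m\le|D|\le n$ and $|D'-\zeta D|\le m/B$.

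On this event, acceptance forces $\operatorname{dist}(\zeta D,m\mathbb Z)\le2m/B$. The gain is independent of $D$, so (5) bounds the probability of this by $9/B$. The type II error is therefore $o(1)$.

Letting $\gamma\downarrow0$ and then $\sigma\uparrow\min\{\frac14,\frac{rs}2\}$ in (3) proves Proposition 1. ∎

### C. Upper Bound (Converse Proof)

We bound how quickly the acceptance probability of a receiver can change with the release times. This forces a minimum distance between codewords, and a packing argument finishes the proof.

For any integer $r\ge1$, an *$r$-pass program of width $W$* is a function on $\{\pm1\}^N$ of the form

$$G(\boldsymbol\varepsilon)=\mathbf p^{\mathsf T}\Big(\prod_{i=1}^N\mathsf A^{(1)}_i(\varepsilon_i)\Big)\cdots\Big(\prod_{i=1}^N\mathsf A^{(r)}_i(\varepsilon_i)\Big)\mathbf v .$$

Here $\mathbf p$ is a probability vector, $\mathbf v\in[0,1]^W$, and all matrices are stochastic. Every pass reads the variables in the same order.

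**Lemma 4 (Multi-Pass Correlation Bound).** *For every such program, independent fair signs $\varepsilon_i$, and real numbers $b_i$,*

$$\Big|\sum_ib_i\,\mathbb E[\varepsilon_iG]\Big|\le\Big(4W^r\ln^2(eW^{r-1})\sum_i|b_i|^3\Big)^{1/3}.$$

*Proof.* See Appendix D. ∎

To apply this to a real-time receiver, we give some molecules two candidate arrival times, $U_t$ and $U_t+h$, with the same shift $h$ for all tags. A fair sign selects one of them. The receiver learns this sign once at time $U_t$, through an arrival or its absence, and again at time $U_t+h$. A shift preserves order, so the receiver becomes a two-pass program. On the lossy channel the second candidate can be replaced by loss, which leaves one pass.

**Lemma 5 (Sensitivity of a Receiver).** *Let $P(\mathbf x)$ be the acceptance probability of a real-time receiver with $W$ states on input $\mathbf x$. Then $P$ is continuously differentiable, and*

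$$\sum_{t=1}^n|\partial_tP(\mathbf x)|\le C\,\Gamma\qquad\text{for all }\mathbf x\in[0,T_{\max}]^n .$$

*For sorted receivers the same holds with $r=1$.*

*Proof.* See Appendix E. ∎

Let $P_j$ be the acceptance probability of receiver $j$. Integrating along the segment from $\mathbf c_i$ to $\mathbf c_j$ gives

$$1-e_1-e_2\le P_j(\mathbf c_j)-P_j(\mathbf c_i)\le C\,\Gamma\,\|\mathbf c_i-\mathbf c_j\|_\infty,\qquad i\ne j .$$

A half-open cube of side $d=(1-e_1-e_2)/(C\Gamma)$ thus contains at most one codeword. At most $(1+T_{\max}/d)^n$ such cubes cover the input set. This proves Proposition 2. ∎

## IV. Conclusions, Discussions and Research Outlook

Theorem 1 gives the identification capacity of the IG channel for every polynomial number of receiver states. Rate $\frac12$ takes $(\frac14+o(1))\log n$ bits of working memory without loss, and $(\frac12+o(1))\log n$ bits with a fixed positive loss probability. The proofs have two further consequences.

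- **Rare Losses.** The lossless formula remains valid for loss probabilities $\eta_n\le n^{-a}$ with $a>1-2\min\{s,\frac14\}$. For achievability, use two registers in $\mathcal T_{m_0}$ and one in $\mathcal T_{m_1}$. Subtracting $(1-\eta_n)\sum_tg_t$ from the shared register recovers $D'$ modulo $m_1$ up to an error of variance at most $n^{1-a}q^4$. This error is $o(m_1/B)$ in probability if $2\sigma>1-a+4\gamma$, which can be arranged. The converse carries over because a receiver can simulate loss by ignoring arrivals at random.

- **The Multi-Pass Coin Problem.** A sign of mean $\beta\le\frac12$ is fair with probability $1-\beta$ and equals $+1$ otherwise. Condition on which signs are fair, apply Lemma 4, and integrate over $\beta$. It follows that an $r$-pass program which distinguishes $n$ signs of mean $\beta$ from $n$ fair signs with constant advantage needs $nW^r\ln^2(eW^{r-1})\ge c\beta^{-3}$. The threshold $n^{-1/3}$ of [12] therefore persists for every constant number of passes.

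### A. Open Problems

The capacity for loss probabilities $n^{-a}$ with smaller $a>0$ is not determined here. For subpolynomial $W_n$, Proposition 2 gives the upper bound $\frac13$, but we do not know the least memory that permits a positive rate on the lossless channel. Finally, our receivers use an accurate clock and large transition tables. Charging for these resources would bring the model closer to a chemical implementation.

## Appendix A: Proof of Lemma 1; Separation by a Random Weight Vector

Let $l$ be the first layer with $\mathbf e=\mathbf d_l-\mathbf d_l'\ne\mathbf 0$, and put $\Delta=\kappa q(4q)^{-l}$. Since

$$(q-1)\sum_{k>l}(4q)^{-k}\le\tfrac14(4q)^{-l},$$

we have $\|\mathbf u'-\mathbf u\|_\infty\le\Delta$.

The two Gram matrices agree, so $\langle\mathbf d_l,\mathbf e\rangle=\frac12\|\mathbf e\|_2^2$. For the same reason, and because $\mathbf e$ has integer entries, every $k>l$ satisfies

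$$|\langle\mathbf d_l,\mathbf d_k-\mathbf d_k'\rangle|=|\langle\mathbf e,\mathbf d_k'\rangle|\le(q-1)\|\mathbf e\|_1\le(q-1)\|\mathbf e\|_2^2 .$$

Using $\|\mathbf e\|_2^2\ge n/q$, we obtain

$$\langle\mathbf d_l,\mathbf u-\mathbf u'\rangle\ge\tfrac14\kappa(4q)^{-l}\|\mathbf e\|_2^2\ge\frac{n\Delta}{4q^2}.$$

Fix all coordinates of $\boldsymbol\xi$ except $\xi_l$. The $B$ possible values of $\langle\mathbf g,\mathbf u'-\mathbf u\rangle$ are spaced at least $n\Delta/(4q^2)$ apart. For $q\ge8$, at most one of them has absolute value below $n\Delta q^{-3}$. ∎

## Appendix B: Proof of Lemma 2; Bias Amplifier

The level-0 machine outputs its single input. The level-$L$ machine divides its input into $q^2$ rounds. Each round consists of $2q$ blocks of length $(2q^3)^{L-1}$, labeled $-q+1,\dots,q$.

The machine keeps a counter $X$, initially $0$. In each round with $|X|<q$, it runs the level-$(L-1)$ machine on the block labeled $X$, adds the output to $X$, and ignores all other blocks of that round. Once $|X|=q$, the counter is frozen. At the end the machine outputs a sign with mean $X/q$.

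While the lower machine runs, $X$ equals the label of the current block. The clock supplies this label, so $X$ need not be stored. At other times the state consists of $X$ and a flag recording whether the current round has been used. Each level therefore *adds* $O(q)$ states.

Fair inputs give a fair output by symmetry. Now suppose that the lower machine has output mean at least $\beta'>0$ on every block. Write $X$ as a martingale plus the accumulated conditional means. Let $H\ge0$ be the final value of the latter. The output mean is $\mathbb EH/q$.

If $\mathbb EH\ge q/8$, this mean is at least $\frac18$. Otherwise Markov's inequality gives $\Pr(H\ge q/2)\le\frac14$. By Kolmogorov's maximal inequality, the martingale reaches absolute value $q/2$ within $q^2/16$ rounds with probability at most $\frac14$. Thus, with probability at least $\frac12$, the counter makes at least $q^2/16$ moves. This gives $\mathbb EH\ge\beta'q^2/32$.

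In both cases the output mean is at least $\min\{1,q\beta'\}/32$. Induction on $L$ completes the proof, and negative means are symmetric. ∎

## Appendix C: Proof of Lemma 3; Law of the Readings

Condition on all arrivals, on $\zeta$, on the random numbers that drive steps 3 and 4, and on the readings before slot $k$. This fixes the register value $Q$ at the start of slot $k$. No deposit occurs inside a slot, so the value at its end is $Q+S_k$. Averaging over $\omega$ shows that $V_k$ has conditional mean

$$\tfrac12\big[\cos(\theta Q)\sin(\theta Q+\theta S_k-\psi_k)-\sin(\theta Q)\cos(\theta Q+\theta S_k-\psi_k)\big]=\tfrac12\sin(\theta S_k-\psi_k). \tag{7}$$

This does not depend on $Q$, and the law of a sign is determined by its mean. Given the arrivals, the $V_k$ are therefore independent with means (7), whatever the deposits are. This proves the first assertion of (a).

Let $p_{t,k}\le C\ell$ be the probability that molecule $t$ arrives in slot $k$. Put $z_t=e^{\mathrm i\theta g_t}-1$, so that $|z_t|\le\theta q^2=o(1)$. Then

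$$\beta_k:=\mathbb EV_k=\tfrac12\operatorname{Im}\big(e^{-\mathrm i\psi_k}\varphi_k\big),\qquad\varphi_k:=\mathbb Ee^{\mathrm i\theta S_k}=\prod_t(1+p_{t,k}z_t).$$

We have $|1+pz_t|^2=1-p(1-p)|z_t|^2$ and $n\ell\theta^2q^4=O(q^{-8})$. Hence $|\varphi_k|=1-o(1)$ for every input. Part (b) follows from the definition of $\psi_k$.

*Near-independence.* Let $I_{t,k}$ indicate that molecule $t$ has not arrived before slot $k$. Its mean is at least $\Pr(Z_t>\tau_0+1)>0$, so $\tilde p_{t,k}=p_{t,k}/\mathbb EI_{t,k}\le C\ell$. Given the earlier arrivals and $V_1,\dots,V_{k-1}$, the mean of $V_k$ is

$$\tilde\beta_k=\tfrac12\operatorname{Im}\big(e^{-\mathrm i\psi_k}\Phi_k\big),\qquad\Phi_k=\prod_t(1+I_{t,k}\tilde p_{t,k}z_t).$$

The factors of $\Phi_k$ are independent and have modulus at most one. The variance of their product is therefore at most the sum of their variances, which gives

$$\mathbb E(\tilde\beta_k-\beta_k)^2\le Cn\ell^2\theta^2q^4\le C\ell q^{-8}.$$

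The relative entropy, in nats, between signs of means $\tilde\beta$ and $\beta$ is at most $(\tilde\beta-\beta)^2/(1-\beta^2)$. Also $|\beta_k|\le\frac12$. By the chain rule and convexity, the relative entropy of $(V_1,\dots,V_N)$ with respect to the product of its marginals is at most $CN\ell q^{-8}=o(1)$. Pinsker's inequality completes (a).

*Size of the means.* Let $p_{t,k}$ and $p'_{t,k}$ refer to $\mathbf c_j$ and $\mathbf c_i$, respectively. The slots lie within $q^{-6}$ of $\tau_0$, the function $f''$ is bounded, and $u$ is bi-Lipschitz. Hence

$$p'_{t,k}-p_{t,k}=\ell(u_t'-u_t)+O(\ell\Delta q^{-6}).$$

Uniformly for $p\in[0,1]$, we have $\frac{d}{dp}\ln(1+pz_t)=\mathrm i\theta g_t+O(\theta^2q^4)$. Moreover $\theta q^4=O(q^{-4})$, because $m\ge q^8$. Replacing $\mathbf c_j$ by $\mathbf c_i$ thus changes the argument of $\varphi_k$ by

$$\chi_k=\theta\ell\,\langle\mathbf g,\mathbf u'-\mathbf u\rangle+O(\theta\ell n\Delta q^{-4}).$$

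Here $\theta\ell n=2\pi mq^{-12}$. By (2), the first term dominates, and it does not depend on $k$. So all $\chi_k$ have the same sign, and

$$\pi m\Delta q^{-15}\le|\chi_k|\le4\pi m\Delta q^{-10}\le4\pi/q .$$

Consequently $\beta_k=\frac12(1-o(1))\sin\chi_k=\frac12(1-o(1))\chi_k$, which proves (c). ∎

## Appendix D: Proof of Lemma 4; Multi-Pass Correlation Bound

*One pass.* Let $G$ be a one-pass program of width $V$ with mean $\alpha=\mathbb EG$. We first prove

$$\Big|\sum_ib_i\mathbb E[\varepsilon_iG]\Big|\le\alpha\Big(2\ln\frac1\alpha\Big)^{2/3}\Big(V\sum_i|b_i|^3\Big)^{1/3}. \tag{8}$$

The factor $\alpha$ will allow us to sum over guessed states at only logarithmic cost. The case $\alpha=0$ is trivial.

Run the program as a Markov chain driven by fair signs. Let $p_i(w)$ be the probability of state $w$ before step $i$. Let $v_i(w)$ be the expected terminal value from that state, and let $v_i(w)\pm\delta_i(w)$ be this expectation given $\varepsilon_i=\pm1$. Then $|\delta_i(w)|\le v_i(w)$, and

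$$\mathbb E[\varepsilon_iG]=\sum_wp_i(w)\delta_i(w).$$

Terms with $v_i(w)=0$ vanish and are omitted below. Let $X_i$ be $v_i$ evaluated at the state before step $i$, and let $X_{N+1}$ be the terminal value. This is a $[0,1]$-valued martingale with mean $\alpha$.

The function $\phi(x)=x\ln x$ is convex and satisfies

$$\tfrac12\big[\phi(v+\delta)+\phi(v-\delta)\big]-\phi(v)\ge\frac{\delta^2}{2v}.$$

We have $\mathbb E\phi(X_1)\ge\alpha\ln\alpha$ and $\phi(X_{N+1})\le0$. Applying Jensen's inequality at each step and telescoping gives

$$\sum_{i,w}p_i(w)\frac{\delta_i(w)^2}{v_i(w)}\le2\alpha\ln\frac1\alpha. \tag{9}$$

Next take an independent copy $X'$ of the chain, with its own signs, and put

$$\Psi(x,y)=xy\ln\max\{x,y\},\qquad\Psi(0,0)=0 .$$

For fixed $y>0$, the function $x\mapsto\Psi(x,y)-y(x-y)_+$ has the nondecreasing derivative $y\ln\max\{x,y\}$, so it is convex. In particular, $\Psi$ is convex in each argument.

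Advance the first copy by one step, and then the second. By separate convexity, neither move decreases the conditional expectation of $\Psi$. With probability $p_i(w)^2$, both copies are in state $w$ before step $i$. On this event the term $y(x-y)_+$ makes the first move gain at least $v_i(w)|\delta_i(w)|/2$. Since $\mathbb E\Psi(X_1,X_1')\ge\alpha^2\ln\alpha$ and $\Psi\le0$ on $[0,1]^2$, telescoping gives

$$\sum_{i,w}p_i(w)^2v_i(w)|\delta_i(w)|\le2\alpha^2\ln\frac1\alpha. \tag{10}$$

Now write

$$|b|\,p\,|\delta|=(|b|^3)^{1/3}\,(p\delta^2/v)^{1/3}\,(p^2v|\delta|)^{1/3}$$

and sum over $(i,w)$. Hölder's inequality with (9) and (10) yields (8).

*Several passes.* Decompose $G=\sum_{\mathbf w}G_{\mathbf w}$ according to the states $\mathbf w\in[\![W]\!]^{r-1}$ between consecutive passes. Each $G_{\mathbf w}$ is a product of $r$ one-pass programs in the same variable order. It is therefore a one-pass program of width $W^r$, with stochastic matrices $\mathsf A_i^{(1)}(\varepsilon_i)\otimes\dots\otimes\mathsf A_i^{(r)}(\varepsilon_i)$.

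The means $\alpha_{\mathbf w}=\mathbb EG_{\mathbf w}$ sum to at most one. Hence $\sum_{\mathbf w}\alpha_{\mathbf w}\ln(1/\alpha_{\mathbf w})\le\ln(eW^{r-1})$. By Hölder's inequality,

$$\sum_{\mathbf w}\alpha_{\mathbf w}\Big(2\ln\frac1{\alpha_{\mathbf w}}\Big)^{2/3}\le\big(2\ln(eW^{r-1})\big)^{2/3}.$$

Summing (8) over $\mathbf w$ proves the lemma. ∎

## Appendix E: Proof of Lemma 5; Sensitivity of a Receiver

Let $F(\mathbf Y)\in[0,1]$ be the acceptance probability given the arrival times, with $Y_t=\infty$ for a lost molecule. Ties between finite event times have probability zero. Fix $\mathbf x$, and put

$$f_t(y)=f(y-x_t),\qquad\rho_t(y)=\rho(y-x_t),\qquad\rho_t(\infty)=0 .$$

Let $F_t(y)$ be the expectation of $F$ when the $t$-th coordinate is set to $y$. Extended by zero, $f$ is smooth on $\mathbb R$ and has an integrable derivative. So $P$ is continuously differentiable, with

$$\partial_tP=\mathbb E[F(\mathbf Y)\rho_t(Y_t)].$$

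Choose $a_t\in\{\pm1\}$ with $a_t\partial_tP=|\partial_tP|$. The variables $\rho_t(Y_t)$ are independent and centered, and (1) bounds their third absolute moments. The Cauchy–Schwarz inequality gives $\sum_t|\partial_tP|\le C\sqrt n$. It remains to prove the bounds involving $W$.

*Real-time receivers without loss.* Fix $h>0$ and an interval $I=[kh,(k+1)h)$ with integer $k\ge0$. For $y\in I$, put $\underline f_t(y)=\min\{f_t(y),f_t(y+h)\}$. We claim that all measurable functions $b_t$ with a finite right-hand side satisfy

$$\Big|\sum_t\int_Ib_t(y)\underline f_t(y)\big(F_t(y+h)-F_t(y)\big)dy\Big|\le\Big(8W^2\ln^2(eW)\sum_t\int_I|b_t|^3\underline f_t\Big)^{1/3}. \tag{11}$$

The intervals $I$ and $I+h$ are disjoint, so we can generate the arrival times as follows, independently over $t$. With probability $2\int_I\underline f_t$, declare $t$ *free*. For a free tag, draw $U_t\in I$ with density proportional to $\underline f_t$, and draw a fair sign $\varepsilon_t$. Set $Y_t=U_t$ if $\varepsilon_t=-1$ and $Y_t=U_t+h$ otherwise. For a tag that is not free, draw $Y_t$ from the remaining mass of $f_t$, normalized. The sum on the left of (11) then equals

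$$\mathbb E\sum_{t\text{ free}}b_t(U_t)\,\varepsilon_t\,F(\mathbf Y).$$

Condition on everything except the signs, and order the free tags by $U_t$.

- During $I$, at time $U_t$, the receiver applies $\mathsf M_t(U_t)$ if $\varepsilon_t=-1$ and the identity otherwise.
- During $I+h$, at time $U_t+h$, it applies $\mathsf M_t(U_t+h)$ if $\varepsilon_t=+1$ and the identity otherwise.

The tags appear in the same order in both intervals. All other arrivals and all clock instants contribute fixed stochastic matrices. These can be absorbed into neighboring factors or into the initial and terminal vectors. Thus $F$ is a two-pass program of width $W$ in the signs. Lemma 4, followed by Jensen's inequality for the cube root, gives (11).

Since $\rho_t(Y_t)$ is centered, $\partial_tP$ is the covariance of $\rho_t(Y_t)$ and $F_t(Y_t)$. Writing this covariance in terms of two independent copies gives

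$$\partial_tP=\int_0^\infty\!\!\int_0^\infty f_t(y)f_t(y+h)\big(\rho_t(y+h)-\rho_t(y)\big)\big(F_t(y+h)-F_t(y)\big)\,dy\,dh .$$

For each $h$, split the inner integral into the intervals $[kh,(k+1)h)$. Apply (11) with

$$b_t(y)=a_t\max\{f_t(y),f_t(y+h)\}\big(\rho_t(y+h)-\rho_t(y)\big)$$

where $\underline f_t(y)>0$, and $b_t(y)=0$ elsewhere. By (1) and $x_t\le T_{\max}$,

$$|b_t(y)|^3\underline f_t(y)\le Cf_t(y)\big(1+|\rho_t(y)|\big)^3\,f_t(y+h)\big(1+|\rho_t(y+h)|\big)^3\le Ce^{-c(y+h)} .$$

Therefore

$$\sum_t|\partial_tP|\le C\big(nW^2\ln^2(eW)\big)^{1/3}\int_0^\infty\sum_{k\ge0}\big(he^{-c(k+1)h}\big)^{1/3}dh .$$

The last integral equals $\int_0^\infty h^{1/3}(e^{ch/3}-1)^{-1}dh$, which is finite. This proves the case $r=2$.

*Real-time receivers with loss.* Let $\eta'=\min\{\eta,1-\eta\}>0$. Declare each tag free with probability $2\eta'$. For a free tag, draw $U_t$ from $f_t$ and a fair sign $\varepsilon_t$. The molecule arrives at $U_t$ if $\varepsilon_t=+1$ and is lost otherwise. The other tags follow the remaining mass of their laws. Since $\int\rho_tf_t=0$,

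$$\partial_tP=(1-\eta)\int\rho_t(y)f_t(y)\big(F_t(y)-F_t(\infty)\big)dy=\frac{1-\eta}{\eta'}\,\mathbb E\big[\mathbf 1_{\{t\text{ free}\}}\,\rho_t(U_t)\,\varepsilon_tF\big].$$

Given everything except the signs, $F$ is a one-pass program of width $W$, because a lost molecule causes no event. Lemma 4 with $b_t=a_t\rho_t(U_t)$ and Jensen's inequality give $\sum_t|\partial_tP|\le C(nW)^{1/3}$.

*Sorted receivers.* Draw $Y_t^+$ and $Y_t^-$ independently from $f_t$, and let a fair sign $\varepsilon_t$ select $Y_t$ from the two. The unselected copy is independent of $\mathbf Y$, and its score is centered. Hence

$$\partial_tP=\mathbb E\big[\big(\rho_t(Y_t^+)-\rho_t(Y_t^-)\big)\,\varepsilon_tF\big].$$

Given the copies, $F$ is again a one-pass program of width $W$. Lemma 4 and Jensen's inequality give $\sum_t|\partial_tP|\le C(nW)^{1/3}$. ∎
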